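# Optimal designs for multi-fidelity computer experiments with dependent fidelity levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tuo (2024) bounded the cost of emulating a multi-fidelity computer code whose successive increments are independent Matérn Gaussian processes. We show that independence can be dropped. For arbitrary square-integrable fidelity levels and arbitrary increasing costs, we find nested designs under which the errors of the levels add in squares at every input, with absolute constants. We also prove that the design of Chen and Tuo keeps its cost bound under arbitrary dependence and without Gaussianity. Finally, we determine the exact order of the optimal cost in every $L^p$ norm, $1\le p\le\infty$, over all sequential procedures, for independent, known and unknown Gaussian dependence. The three orders agree except in one borderline case of the uniform norm, where unknown dependence costs exactly a factor $|\ln\epsilon|^{d/(2\nu)}$.

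**Highlights**

- For every kernel, independent increments with geometrically decaying variance are least favourable up to constants.
- The MLGP cost bound needs only second-moment bounds on the individual increments.
- Matching upper and lower bounds are obtained in all $L^p$ norms.

## 1. Introduction

A numerical solver can usually be run at several accuracies, and the more accurate runs cost more. A multi-fidelity experiment combines many cheap runs with a few expensive ones to emulate the exact solution. The standard model is the autoregressive model of Kennedy and O'Hagan (2000), in which the corrections from one level to the next are independent Gaussian processes. For this model, Chen and Tuo (2024) introduced the multi-level Gaussian process (MLGP) designs and bounded the cost of reaching a given $L^2$ accuracy.

Two questions remain. The first concerns independence. Successive corrections come from the same equation and the same solver, and Boutelet and Sung (2025) observe both positive and negative correlations in finite element examples. The second is whether a non-nested or sequential design could be cheaper, and what stronger norms would cost.

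Multilevel bounds that do not use independence are available for deterministic functions. See Teckentrup et al. (2015), Sung et al. (2024) and, most recently, Salatovic et al. (2026, Theorem 3.3). These works combine the levels by the triangle inequality. If level $i$ contributes an error $s_i$, that argument bounds the squared error by $(\sum s_i)^2$, whereas independence gives $\sum s_i^2$. The ratio can be as large as the number of levels. In the setting of Chen and Tuo, the triangle inequality recovers two of the three regimes. In the borderline regime it raises the exponent of the logarithm in the cost from $1+d/(2\nu)$ to $1+d/\nu$.

This work recovers the sum of squares without independence. Theorem 1 does so pointwise, for any model and any costs. Theorem 2 does so for the integrated error, with a design that does not use the dependence. Theorem 3 shows that for Matérn kernels the original MLGP design already suffices. Theorems 4 and 5 answer the second question by giving exact orders.

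We use two results from single-level sampling theory: the maximal volume bound of Neumayer and Ullrich (2026) and the $L^2$ bound of Dolbeault et al. (2023). The main new step is to choose the sites of each level so that its residual is almost orthogonal to all the data from the more accurate levels.

Section 2 reviews kriging and the MLGP design, and Section 3 introduces the dependent models. Section 4 states the main results, Section 5 treats fixed budgets, and Section 6 concludes. The proofs are in the appendices.

## 2. Review of kriging and MLGP designs

### 2.1. Kriging

Let $\Omega=[0,1]^d$. Let $H$ be the space of square-integrable random variables, with inner product $\langle u,v\rangle=\mathbb E uv$ and norm $\|\cdot\|$. We write $\Pi_U$ for the orthogonal projection onto $U$. A *field* is a continuous map $Z:\Omega\to H$.

A *kernel* $\Gamma$ is a continuous positive semidefinite function on $\Omega^2$. We write $\|\cdot\|_\Gamma$ for the norm of its reproducing kernel Hilbert space. We write $\tau_n(\Gamma)$ for the sum of its eigenvalues on $L^2(\Omega)$ with the $n$ largest omitted. For a finite $X\subset\Omega$, let $I_X$ be the kriging operator, $v_\Gamma(x;X)$ the kriging variance, and $h_X=\sup_{x\in\Omega}\min_{z\in X}|x-z|$ the fill distance.

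Unless stated otherwise, $\Phi$ is a Matérn correlation with smoothness $\nu>0$. Its norm is equivalent to that of the Sobolev space of order $\nu+d/2$, and $1-\Phi(x)\lesssim|x|^{2\zeta}$ for some $\zeta>0$. For nonempty $X$,

$$
v_\Phi(x;X)\lesssim h_X^{2\nu},\qquad \|g-I_Xg\|_{L^2}\lesssim h_X^{\nu+d/2}\|g\|_\Phi . \tag{1}
$$

See Wendland (2005, Chapters 10–11) and Arcangéli et al. (2007). These bounds are usually stated for small $h_X$, and are trivial otherwise. Constants in $\lesssim$ and $\asymp$ depend only on fixed parameters, never on the accuracy, the budget, the number of levels or the dependence between levels.

### 2.2. The autoregressive model

The code at level $i\ge0$ returns $y_i(x)$ at cost $C_i$. Put $y_{-1}=0$ and $\delta_i=y_i-y_{i-1}$. A *design* runs level $i$ on a finite set $X_i$, for finitely many $i$, and costs $\sum|X_i|C_i$. It is *nested* if its nonempty sets decrease with $i$.

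Chen and Tuo assume that the $\delta_i\sim GP(0,\sigma^2\lambda^{2i}\Phi)$ are independent, with $0<\lambda<1$. We call this law $P_0$. The target is $y_\infty=\sum_i\delta_i$, and $C_i\asymp a^i$ with $a>1$. Outside Theorems 1 and 2 we take $C_i=a^i$, which changes only constants. With $a=e^\alpha$ and $\lambda^2=e^{-\beta}$, set

$$
r=\nu/d,\qquad \gamma=\beta/(2\alpha),\qquad L=\ln(1/\epsilon).
$$

Thus $\lambda=a^{-\gamma}$, and the borderline case $2\alpha\nu=d\beta$ is $r=\gamma$.

The MLGP predictor is

$$
\hat y=\sum_{i=0}^K I_{X_i}\delta_i. \tag{2}
$$

Let $\eta$ be a small constant multiple of $\epsilon$, and let $\rho=(a/\lambda^2)^{1/(1+2r)}$. The MLGP design uses nested quasi-uniform sets with

$$
K=\Big\lceil\frac{\ln\eta}{\ln\lambda}\Big\rceil,\qquad
|X_i|=n_i=\Big\lceil (S/\eta^2)^{1/(2r)}\rho^{-i}\Big\rceil,\qquad
S=\sum_{i=0}^K(a/\rho)^i. \tag{3}
$$

Here we have corrected a misprinted exponent in their definition of $S$. Their main theorem states that, under $P_0$, this design achieves $\mathbb E\|y_\infty-\hat y\|_{L^2}^2\le\epsilon^2$ at cost

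$$
C_\epsilon\lesssim
\begin{cases}
\epsilon^{-1/r},& r<\gamma,\\
\epsilon^{-1/r}L^{1+1/(2r)},& r=\gamma,\\
\epsilon^{-1/\gamma},& r>\gamma.
\end{cases}\tag{4}
$$

## 3. Models with dependent fidelity levels

A *model* is any collection of fields $y_0,y_1,\ldots$ together with a target field $y_\infty$. Write

$$
e_i=y_\infty-y_{i-1},\qquad\text{so that}\quad e_0=y_\infty,\quad\delta_i=e_i-e_{i+1}.
$$

For a predictor $\hat y$, let $\mathrm{MSE}(x)=\|y_\infty(x)-\hat y(x)\|^2$. The *best linear predictor* projects $y_\infty(x)$ onto the span of the data. For centred Gaussian models it is the co-kriging predictor.

We write $Z\prec\Gamma$ if, for all finite families of sites and coefficients,

$$
\mathbb E\Big(\sum_k c_kZ(x_k)\Big)^2\le\sum_{k,l}c_kc_l\Gamma(x_k,x_l).
$$

In that case $\|Z(x)-I_XZ(x)\|^2\le v_\Gamma(x;X)$, where $I_X$ is formed from $\Gamma$.

Let $\mathcal M$ be the class of models with $\delta_i\prec\sigma^2\lambda^{2i}\Phi$ for every $i$ and $y_\infty=\sum_i\delta_i$. Nothing is assumed about the joint law of the increments. By the triangle inequality,

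$$
e_i\prec(1-\lambda)^{-2}\sigma^2\lambda^{2i}\Phi. \tag{5}
$$

Let $\mathcal G\subset\mathcal M$ consist of the centred jointly Gaussian models, taken with continuous paths. It contains $P_0$.

## 4. Multi-fidelity designs under dependence

### 4.1. Designs for arbitrary kernels and costs

In the next two theorems, the costs $0<C_0\le\cdots\le C_K$, the integers $n_0,\ldots,n_K\ge0$ and the tolerance $\varsigma>0$ are arbitrary. We put $n_{K+1}=0$.

**Theorem 1.** *Consider any model, and any subspaces $E_i\subset H$ with $\dim E_i\le n_i$ for $0\le i\le K+1$. There is a nested design of cost at most $28\sum_{i\le K}n_iC_i$ whose best linear predictor satisfies*

$$
\mathrm{MSE}(x)\le24\sum_{i=0}^{K+1}\operatorname{dist}\big(e_i(x),E_i\big)^2+\varsigma
\qquad\text{for every }x\in\Omega .
$$

The variables in $E_i$ need not be observable. They may be Karhunen–Loève coefficients or point values of the discretization error $e_i$. The design depends on the joint second moments of the levels. For the integrated error, that knowledge is unnecessary.

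**Theorem 2.** *There is an absolute constant $c$ with the following property. For any kernels $\Gamma_0,\ldots,\Gamma_{K+1}$, there are a nested design of cost at most $24c\sum_{i\le K}n_iC_i$ and a linear predictor such that*

$$
\int_\Omega\mathrm{MSE}(x)\,dx\le20\sum_{i=0}^{K+1}\tau_{n_i}(\Gamma_i)+\varsigma
$$

*simultaneously for all models with $e_i\prec\Gamma_i$, $0\le i\le K+1$.*

These theorems transfer guarantees proved under independence to dependent models.

**Corollary 1.** *Consider independent increments $GP(0,\Delta_i)$, where the $\Delta_i$ are kernels with a uniformly convergent sum. Let $V(x)$ be the co-kriging variance in that model of any design of cost $B$, nested or not. Fix $\Lambda,\varsigma>0$.*

*(i) For each model with $e_i\prec\Lambda\Delta_i$ for all $i$, some nested design of cost at most $28aB/(a-1)$ achieves $\mathrm{MSE}(x)\le24\Lambda V(x)+\varsigma$ at every $x$.*

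*(ii) One nested design of cost at most $24caB/(a-1)$, with one linear predictor, achieves $\int\mathrm{MSE}\le20\Lambda\int V+\varsigma$ for all these models.*

The bound (5) holds for any kernel $\Phi$, Matérn or not. So the corollary applies to $\mathcal M$ with $\Lambda=(1-\lambda)^{-2}$. In this sense independence is least favourable, with constants that depend on neither the kernel nor the dimension.

### 4.2. The MLGP method without independence

For Matérn kernels, an explicit design works.

**Assumption 1.** The sets $X_0\supset\cdots\supset X_K$ have sizes $n_i\ge1$. For fixed $\kappa\ge1$ and $\rho>1$, they satisfy $h_{X_i}\le\kappa n_i^{-1/d}$ and $n_j\le\kappa\rho^{i-j}n_i$ whenever $i\le j$.

No separation of the sites is required. For example, the fill distance condition holds for the initial segments of a sequence that lists the dyadic grids in order of refinement.

**Theorem 3.** *Under Assumption 1, for every model in $\mathcal M$ and every fixed $1\le q<\infty$, the predictor (2) satisfies*

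$$
\|\mathrm{MSE}\|_{L^q}\lesssim\lambda^{2K}+\sum_{i=0}^K\lambda^{2i}n_i^{-2r}.
$$

*In particular, the MLGP design (3) achieves $\mathbb E\|y_\infty-\hat y\|_{L^2}^2\le\epsilon^2$ at the cost (4), uniformly over $\mathcal M$.*

### 4.3. Comparison with arbitrary procedures

A *procedure with budget $B$* chooses levels and sites one at a time, as measurable functions of the earlier outputs and an independent random seed. It always spends at most $B$. It returns a continuous function $\hat y$, which may be any measurable function of the data and the seed.

Let $\mathcal E_p=(\mathbb E\|y_\infty-\hat y\|_{L^p}^2)^{1/2}$. With infima over procedures with budget $B$, define

$$
\mathcal R_p^{\rm ind}(B)=\inf\mathcal E_p(P_0),\qquad
\mathcal R_p^{\rm kn}(B)=\sup_{P\in\mathcal G}\inf\mathcal E_p(P),\qquad
\mathcal R_p^{\rm unk}(B)=\inf\sup_{P\in\mathcal G}\mathcal E_p(P).
$$

These are the optimal errors under independence, known dependence and unknown dependence. They satisfy $\mathcal R_p^{\rm ind}\le\mathcal R_p^{\rm kn}\le\mathcal R_p^{\rm unk}$. In each case the *optimal cost* is $\inf\{B:\mathcal R_p(B)\le\epsilon\}$.

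**Theorem 4.** *As $\epsilon\to0$, the optimal cost has the following exact order.*

| Norm and dependence | $r<\gamma$ | $r=\gamma$ | $r>\gamma$ |
|---|---|---|---|
| $1\le p<\infty$, all three cases | $\epsilon^{-1/r}$ | $\epsilon^{-1/r}L^{1+1/(2r)}$ | $\epsilon^{-1/\gamma}$ |
| $p=\infty$, independent or known | $\epsilon^{-1/r}L^{1/(2r)}$ | $\epsilon^{-1/r}L^{1+1/r}$ | $\epsilon^{-1/\gamma}$ |
| $p=\infty$, unknown | $\epsilon^{-1/r}L^{1/(2r)}$ | $\epsilon^{-1/r}L^{1+3/(2r)}$ | $\epsilon^{-1/\gamma}$ |

*The orders are unchanged if every $\delta_i$ is required to be exactly $GP(0,\sigma^2\lambda^{2i}\Phi)$.*

The first row shows that no procedure improves the order in (4). The middle column shows that knowledge of the dependence has a provable value in the uniform norm.

## 5. Fixed budget designs

Theorem 4 follows by inverting a fixed budget statement. For its upper bounds we use nested sets with $h_{X_i}\lesssim n_i^{-1/d}$ and

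$$
n_i=\Big\lceil\sum_{j=i}^Kw_ja^{K-j}\Big\rceil,\qquad
w_j=\frac1{(j+1)^2}+\frac1{K+1}+\frac1{(K-j+1)^2}. \tag{6}
$$

Here $K$ is the largest integer for which the cost is at most $B$. Each of the three terms of $w_j$ serves one regime. The design does not involve $\lambda$, $\nu$, $\sigma$ or $p$.

**Theorem 5.** *Put $\ell=\ln B$. As $B\to\infty$, the optimal error has the following exact order.*

| Norm and dependence | $r<\gamma$ | $r=\gamma$ | $r>\gamma$ |
|---|---|---|---|
| $1\le p<\infty$, all three cases | $B^{-r}$ | $B^{-r}\ell^{r+1/2}$ | $B^{-\gamma}$ |
| $p=\infty$, independent or known | $B^{-r}\ell^{1/2}$ | $B^{-r}\ell^{r+1}$ | $B^{-\gamma}$ |
| $p=\infty$, unknown | $B^{-r}\ell^{1/2}$ | $B^{-r}\ell^{r+3/2}$ | $B^{-\gamma}$ |

*The design (6) with the predictor (2) attains the first and third rows uniformly over $\mathcal G$. The lower bounds use only models in which every $\delta_i$ is exactly $GP(0,\sigma^2\lambda^{2i}\Phi)$.*

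## 6. Conclusion

The cost bound of Chen and Tuo is optimal in order, and it requires neither independence nor Gaussianity. The principle behind it, that the errors of the levels add in squares, holds up to absolute constants in every square-integrable model when the design is chosen suitably. In the Matérn setting, the only case in which unknown dependence raises the order of the cost is uniform approximation with $2\alpha\nu=d\beta$.

The designs (3) and (6) are explicit. Theorems 1 and 2 are existence results, and we have not studied how to compute their designs efficiently.

## Appendix A. Proofs of Theorems 1–3 and Corollary 1

### A.1. Reduction to separated costs

In Theorems 1 and 2 we may assume $C_{i+1}\ge6C_i$, at the price of a factor 6 in the cost.

To see this, let the levels with cost greater than $C_K/6$ form a block, and repeat on the remaining levels. Keep only the top level of each block. The costs of consecutive retained levels have ratio at least 6.

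For a block $\{i,\ldots,j\}$, the preceding retained level is $i-1$, so the error field attached to the block is $e_i$. Assign $n_i$ and $E_i$ (or $\Gamma_i$) to the block. Then $n_iC_j\le6n_iC_i$. The field $e_{K+1}$ is unchanged, and the new error bound contains only terms of the original one.

### A.2. Proof of Theorem 1

The following lemma applies the maximal volume bound of Neumayer and Ullrich (2026) to a rescaled field. The rescaling makes the bound pointwise and makes the residual almost orthogonal to $U$. We give a full proof.

**Lemma 1.** *Let $Z$ be a field, let $U\subset H$ have dimension $n$, and let $0<t\le1$. Put $w(x)=\operatorname{dist}(Z(x),U)+t$. There are a set $Y$ of at most $2n$ sites and elements $\hat Z(x)\in\operatorname{span}Z(Y)$ such that $R=Z-\hat Z$ satisfies*

$$
\|R(x)\|\le2w(x),\qquad\|\Pi_UR(x)\|\le2t\,w(x)\qquad(x\in\Omega).
$$

*Proof.* Let $T=t^{-1}\Pi_U+\Pi_{U^\perp}$ and $u(x)=TZ(x)/w(x)$. Then $u$ is bounded and $\operatorname{dist}(u(x),U)\le1$. It suffices to find $Y$ with $\operatorname{dist}(u(x),\operatorname{span}u(Y))\le2$ for all $x$. Indeed, this gives $\hat Z(x)$ with $\|TR(x)\|\le2w(x)$, which implies both inequalities.

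Let $D_k<\infty$ be the supremum of the Gram determinants of $k$ values of $u$, with $D_0=1$. If $D_{2n+1}=0$, then at most $2n$ values span $u(\Omega)$, and we are done.

Otherwise let $G$ be any nonsingular Gram matrix of $2n+1$ values. Projecting onto $U$ and $U^\perp$ writes $G$ as a sum of two positive semidefinite matrices. One has rank at most $n$, and the other has trace at most $2n+1$. So the $n+1$ smallest eigenvalues of $G$ sum to at most $2n+1$. By the Cauchy–Schwarz inequality and Cramer's rule,

$$
\frac{(n+1)^2}{2n+1}\le\operatorname{tr}G^{-1}\le\frac{(2n+1)D_{2n}}{\det G}.
$$

Hence $D_{2n+1}\le\big(\frac{2n+1}{n+1}\big)^2D_{2n}<4D_{2n}$.

Choose $2n$ sites $Y$ with Gram determinant at least $D_{2n+1}/4$. The squared distance from $u(x)$ to $\operatorname{span}u(Y)$ is the ratio of the Gram determinants with and without $x$. It is therefore at most 4. ∎

*Construction.* Put $b_i(x)=\operatorname{dist}(e_i(x),E_i)$. For $i=K,K-1,\ldots,0$ in turn, apply Lemma 1 to $\delta_i$ and

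$$
U_i=E_i+E_{i+1}+\operatorname{span}\{\delta_j(z):j>i,\ z\in Y_j\}.
$$

This yields $Y_i$, $\hat\delta_i$ and $R_i=\delta_i-\hat\delta_i$. Since $\delta_i=e_i-e_{i+1}$, we have at each $x$

$$
\|R_i\|\le2(b_i+b_{i+1}+t),\qquad\|\Pi_{U_i}R_i\|\le2t(b_i+b_{i+1}+t).
$$

The nested design $X_i=\bigcup_{j\ge i}Y_j$ observes both $y_i$ and $y_{i-1}$ on $Y_i$. So $\sum_i\hat\delta_i(x)$ lies in the span of its data.

*Error.* Let $F_i=e_i-\sum_{j=i}^K\hat\delta_j$. Then $F_i=R_i+F_{i+1}$, $\|F_{K+1}\|=b_{K+1}$, and $\mathrm{MSE}\le\|F_0\|^2$.

Both $E_{i+1}$ and all $\hat\delta_j(x)$ with $j>i$ lie in $U_i$. Therefore $\operatorname{dist}(F_{i+1},U_i)\le b_{i+1}$, and

$$
|\langle R_i,F_{i+1}\rangle|\le\|\Pi_{U_i}R_i\|\,\|F_{i+1}\|+\|R_i\|\,b_{i+1}.
$$

All the norms $\|R_j(x)\|$ and $\|F_j(x)\|$ are bounded uniformly in $x$ and $t\le1$. Thus, uniformly in $x$,

$$
\begin{aligned}
\|F_i\|^2-\|F_{i+1}\|^2
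&\le4(b_i+b_{i+1})^2+4(b_i+b_{i+1})b_{i+1}+O(t)\\
&\le10b_i^2+14b_{i+1}^2+O(t).
\end{aligned}
$$

Summing over $i$ and taking $t$ small gives the error bound.

*Cost.* Let $N_i=\sum_{j\ge i}|Y_j|\ge|X_i|$, with $N_{K+1}=0$. From $|Y_i|\le2\dim U_i$ we get $N_i\le2(n_i+n_{i+1})+3N_{i+1}$. Multiply by $C_i$, sum, and use $C_i\le C_{i+1}/6$:

$$
\sum N_iC_i\le\frac73\sum n_iC_i+\frac12\sum N_iC_i .
$$

The cost is therefore at most $\frac{14}3\sum n_iC_i$. With the factor 6 from A.1, the constant is 28. ∎

### A.3. Proof of Theorem 2

Call $Ag=\sum_kg(x_k)\varphi_k$, with $\varphi_k\in L^2(\Omega)$, a *sampling operator*. Write $\|I-A\|_\Gamma=\sup_{\|g\|_\Gamma\le1}\|g-Ag\|_{L^2}$. Theorem 1 of Dolbeault et al. (2023) gives an absolute integer $c$ such that, for every kernel $\Gamma$ and every $M\ge1$,

$$
\inf_A\|I-A\|_\Gamma^2\le\tau_M(\Gamma)/M, \tag{7}
$$

where $A$ ranges over sampling operators with at most $cM$ sites. Their separability and finite trace hypotheses hold for continuous kernels on $\Omega$.

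Suppose $Z\prec\Gamma$ and $u\in H$. The function $g=\langle Z(\cdot),u\rangle$ satisfies $|\sum c_kg(x_k)|^2\le\|u\|^2\sum c_kc_l\Gamma(x_k,x_l)$, so $\|g\|_\Gamma\le\|u\|$. For $R=Z-AZ$ this gives the first of the inequalities

$$
\int_\Omega\langle R(x),u\rangle^2dx\le\|I-A\|_\Gamma^2\|u\|^2,\qquad
\mathbb E(f,R)_{L^2}^2\le\|I-A\|_\Gamma^2\|f\|_{L^2}^2. \tag{8}
$$

The second is the same bound for the adjoint operator.

We use nested projections, as in sparse tensor approximation and multilevel least squares (Griebel and Harbrecht, 2013; Haji-Ali et al., 2020). Let $\mathcal V_i\subset L^2(\Omega)$ be spanned by the $n_j$ leading eigenfunctions of $\Gamma_j$ for all $j\ge i$. Let $\Pi_i$ project onto $\mathcal V_i$, with $\Pi_{-1}=I$ and $\Pi_{K+1}=0$. Put $\theta_i=\tau_{n_i}(\Gamma_i)$ and $\Theta=\sum_{i\le K+1}\theta_i$.

Define $M_{K+1}=0$ and $M_i=n_i+4M_{i+1}$, so that $\dim\mathcal V_i\le M_i$. We have $\delta_i\prec\Gamma_i':=2\Gamma_i+2\Gamma_{i+1}$. Since $M_i\ge n_i+n_{i+1}$, we also have $\tau_{M_i}(\Gamma_i')\le2\theta_i+2\theta_{i+1}$.

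Fix $t>0$ and put $t_i^2=2\theta_i+2\theta_{i+1}+t$. If $M_i\ge1$, use (7) to choose $A_i$ on a set $Y_i$ of at most $cM_i$ sites, with $\|I-A_i\|_{\Gamma_i'}^2\le t_i^2/M_i$. If $M_i=0$, then $\Pi_i=0$, and we take $A_i=0$ and $Y_i=\emptyset$.

Let $\hat y=\sum_i\Pi_iA_i\delta_i$ and $R_i=\delta_i-A_i\delta_i$. Summation by parts gives

$$
y_\infty-\hat y=\sum_{i=0}^{K+1}(\Pi_{i-1}-\Pi_i)e_i+\sum_{i=0}^K\Pi_iR_i. \tag{9}
$$

The terms of the first sum are orthogonal in $L^2(\Omega)$, and $\mathbb E\|(I-\Pi_i)e_i\|_{L^2}^2\le\theta_i$. So the first sum has mean squared norm at most $\Theta$.

For $j\ge i$, sum the second inequality of (8) over an orthonormal basis of $\mathcal V_j$. Since $M_j\le4^{i-j}M_i$, this gives $\mathbb E\|\Pi_jR_i\|_{L^2}^2\le4^{i-j}t_i^2$. Consequently

$$
|\mathbb E(\Pi_iR_i,\Pi_jR_j)_{L^2}|=|\mathbb E(\Pi_jR_i,\Pi_jR_j)_{L^2}|\le2^{i-j}t_it_j.
$$

The second sum in (9) thus has mean squared norm at most $3\sum t_i^2\le12\Theta+3(K+1)t$. As $(1+\sqrt{12})^2<20$, the error bound follows for small $t$.

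The nested design $X_i=\bigcup_{j\ge i}Y_j$ has $|X_i|\le\frac43cM_i$. Also $\sum M_iC_i\le\sum n_iC_i+\frac46\sum M_iC_i$. The cost is therefore at most $4c\sum n_iC_i$, and A.1 gives the constant $24c$. ∎

### A.4. Proof of Corollary 1

Let $K$ be the highest level of the given design. Let $X_i'$ be the set of sites run at some level $\ge i$. Then $X_{K+1}'=\emptyset$ and $\sum|X_i'|a^i\le aB/(a-1)$.

The data are functions of the values $\delta_i(X_i')$. In the independent model it follows that

$$
V(x)\ge\sum_{i=0}^{K+1}v_{\Delta_i}(x;X_i').
$$

For (i), apply Theorem 1 with $n_i=|X_i'|$ and $E_i=\operatorname{span}e_i(X_i')$. Then $\operatorname{dist}(e_i(x),E_i)^2\le\Lambda v_{\Delta_i}(x;X_i')$.

For (ii), apply Theorem 2 with $\Gamma_i=\Lambda\Delta_i$. By the optimality of the Karhunen–Loève expansion, $\tau_{n_i}(\Delta_i)\le\int v_{\Delta_i}(x;X_i')\,dx$. ∎

### A.5. Proof of Theorem 3

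Put $R_i=\delta_i-I_{X_i}\delta_i$ and $s_i=\lambda^in_i^{-r}$. By (1) and (8),

$$
\|R_i(x)\|\lesssim s_i,\qquad\int_\Omega\langle R_i(x),u\rangle^2dx\lesssim\frac{s_i^2}{n_i}\|u\|^2. \tag{10}
$$

Fix $i<j$ and let $m=\lceil\sqrt{n_in_j}\rceil\ge n_j$. Take a grid $Y$ with at most $m$ points and $h_Y\lesssim m^{-1/d}$. The space $U=\operatorname{span}\delta_j(X_j\cup Y)$ has dimension at most $2m$. By (10) and (1),

$$
\int_\Omega\|\Pi_UR_i(x)\|^2dx\lesssim s_i^2\frac m{n_i},\qquad
\operatorname{dist}(R_j(x),U)=\operatorname{dist}(\delta_j(x),U)\lesssim\lambda^jm^{-r}.
$$

Let $c_{ij}(x)=\langle R_i(x),R_j(x)\rangle$. Then $|c_{ij}|\le\|\Pi_UR_i\|\,\|R_j\|+\|R_i\|\operatorname{dist}(R_j,U)$. With $\omega=\min(1/4,r/2)$, we obtain

$$
\|c_{ij}\|_{L^1}\lesssim s_is_j\big[(n_j/n_i)^{1/4}+(n_j/n_i)^{r/2}\big]\lesssim s_is_j\rho^{-\omega(j-i)}.
$$

Also $\|c_{ij}\|_{L^\infty}\lesssim s_is_j$. Hence $\|c_{ij}\|_{L^q}\lesssim s_is_j\rho^{-\omega|i-j|/q}$ for all $i,j$, and these norms sum to $O(\sum s_i^2)$. The prediction error is $\sum_iR_i+e_{K+1}$, and $\|e_{K+1}(x)\|\lesssim\lambda^K$ by (5). This proves the first claim.

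For the design (3), the identity $\lambda^2\rho^{2r}=a/\rho$ gives $\sum s_i^2\le\eta^2$. We also have $\lambda\eta<\lambda^K\le\eta$. Keeping only the last term of $S$ shows that $S\eta^{-2}\rho^{-2rK}\ge\lambda^2$. So rounding changes each $n_i$ by a bounded factor, and Assumption 1 holds.

The cost is of order $\eta^{-1/r}S^{1+1/(2r)}$. Since $a/\rho=a^{2(r-\gamma)/(1+2r)}$, the sum $S$ is of order $1$, $K$ and $(a/\rho)^K$ in the three regimes. This gives (4). ∎

## Appendix B. Upper bounds in Theorem 5

Let $Z\prec\theta^2\Phi$ be a centred Gaussian field with $\sup_x\|Z(x)\|\le\theta u$, where $0<u\le1$. In its canonical metric, $\Omega$ has diameter at most $2\theta u$ and is covered by $O(s^{-d/\zeta})$ balls of radius $\theta s$ for $s\le1$. Dudley's entropy bound and Gaussian concentration (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1) give

$$
\big(\mathbb E\|Z\|_{L^\infty}^2\big)^{1/2}\lesssim\theta u\sqrt{\ln(2/u)}. \tag{11}
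$$

In (6) we have $w_j\le(1+|i-j|)^2w_i$, $w_K\ge1$ and $\sum w_j\asymp1$. Hence $n_i\asymp w_ia^{K-i}$, the cost is of order $a^K$, and $a^K\asymp B$. Assumption 1 holds with $\rho=\sqrt a$. Moreover $\lambda^K\asymp B^{-\gamma}$, and $s_i=\lambda^in_i^{-r}$ satisfies

$$
s_i\lesssim
\begin{cases}
B^{-r}(i+1)^{2r}a^{-(\gamma-r)i},&r<\gamma,\\
B^{-r}\ell^r,&r=\gamma,\\
B^{-\gamma}(K-i+1)^{2r}a^{-(r-\gamma)(K-i)},&r>\gamma.
\end{cases}\tag{12}
$$

So $\mathcal S=(\lambda^{2K}+\sum s_i^2)^{1/2}$ is at most a constant times the entry in the first row of Theorem 5.

*Finite $p$.* We may assume $p\ge2$. The error is Gaussian at each $x$, so Theorem 3 gives

$$
\mathcal E_p^2\le\big(\mathbb E\|y_\infty-\hat y\|_{L^p}^p\big)^{2/p}\lesssim\|\mathrm{MSE}\|_{L^{p/2}}\lesssim\mathcal S^2 .
$$

*Uniform norm, unknown dependence.* The residual $R_i=\delta_i-I_{X_i}\delta_i$ is dominated by $\sigma^2\lambda^{2i}$ times the conditional kernel of $\Phi$ given $X_i$. Hence $R_i\prec\sigma^2\lambda^{2i}\Phi$. Apply (11) to each $R_i$ and to $e_{K+1}$, and use $\ln(2n_i)\lesssim K-i+1$. This gives

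$$
\mathcal E_\infty\lesssim\lambda^K+\sum_{i=0}^Ks_i\sqrt{K-i+1}.
$$

Inserting (12) yields the third row. It also yields the second row when $r\ne\gamma$.

*Uniform norm, known dependence, $r=\gamma$.* Take the sets $X_i$ of (6) for the budget $B/28$. Apply Theorem 1 with $E_i=\operatorname{span}e_i(X_i)$ and $\varsigma=\lambda^{2K}$. By (1) and (5), the resulting design costs at most $B$ and has

$$
\sup_x\mathrm{MSE}(x)^{1/2}\lesssim B^{-r}\ell^{r+1/2}.
$$

Its error field is the image of $y_\infty$ under a fixed orthogonal projection of $H$. It is therefore dominated by $(1-\lambda)^{-2}\sigma^2\Phi$. It is also Gaussian, so (11) gives $\mathcal E_\infty\lesssim B^{-r}\ell^{r+1}$. ∎

## Appendix C. Lower bounds in Theorem 5

Disjointly supported bumps are a classical tool for average-case lower bounds (Ritter, 2000). We use them on many levels at once, and then couple the levels. Throughout, $B$ is large.

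### C.1. Splitting the increments

Fix a smooth $\psi$ supported in $(0,1)^d$ that equals 1 on a cube of volume $3/4$. For $M$ a power of $2^d$, partition $\Omega$ into $M$ congruent cubes $Q$. Let $\psi_Q$ be the rescaled copy of $\psi$ in $Q$.

For integer $k$, the squared Sobolev norm of order $k$ of $\sum c_Q\psi_Q$ is $O(M^{2k/d-1}\sum c_Q^2)$. Interpolating to order $\nu+d/2$ gives $\|\sum c_Q\psi_Q\|_\Phi^2\lesssim M^{2r}\sum c_Q^2$. By duality, there is $c_0>0$ such that

$$
\Phi(x-x')-c_0^2M^{-2r}\sum_Q\psi_Q(x)\psi_Q(x')
$$

is positive semidefinite for all such $M$.

Choose a set $J$ of $m$ levels and a number $u$ as follows.

- If $r<\gamma$, let $J=\{0\}$ and $u=B^{-r}$.
- If $r=\gamma$, let $m=\lfloor\ln B/(10\ln(2a))\rfloor$, $J=\{0,\ldots,m-1\}$ and $u=(m/B)^r$.
- If $r>\gamma$, let $J=\{\lfloor\log_aB\rfloor\}$ and $u=B^{-\gamma}$.

Put $c_1=a/(a-1)$. For $i\in J$, let $M_i$ be the least power of $2^d$ that is at least $16c_1Ba^{-i}/m$. Let $Q_i(x)$ be the cube containing $x$ in the corresponding partition. Then $u_i:=c_0\sigma\lambda^iM_i^{-r}\asymp u$, and we can realize $P_0$ as

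$$
\delta_i=W_i+u_i\sum_Qg_{iQ}\psi_Q\qquad(i\in J). \tag{13}
$$

Here the $g_{iQ}$ are independent standard normal variables, and the $W_i$ are independent Gaussian fields. Let $\mathcal W$ collect the $W_i$, the increments outside $J$ and the seed of the procedure. It is independent of the coefficients $g_{iQ}$.

### C.2. What a procedure can observe

Say that a run at level $l$ and site $x$ *reveals* the indices $(i,Q_i(x))$ with $i\in J$ and $i\le l$. Its output is determined by $\mathcal W$ and the corresponding coefficients. Let $\mathcal I$ be the set of all revealed indices, and let $q_i$ be the number of them at level $i$. The budget gives $\sum q_ia^i\le c_1B$, and hence $\sum q_i/M_i\le m/16$.

For a fixed index set $\mathcal I_0$, one can simulate the procedure from $(\mathcal W,g_{\mathcal I_0})$ until it stops or requests an index outside $\mathcal I_0$. So the event $\{\mathcal I=\mathcal I_0\}$, and the predictor on that event, are functions of $(\mathcal W,g_{\mathcal I_0})$. There are finitely many $\mathcal I_0$. We may therefore condition on $\mathcal F=(\mathcal W,\mathcal I,g_{\mathcal I})$ as if $\mathcal I$ had been fixed in advance. This holds for any joint law of the coefficients.

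Define

$$
J(x)=\{i\in J:\psi_{Q_i(x)}(x)=1,\ (i,Q_i(x))\notin\mathcal I\},\qquad D=\{x:|J(x)|\ge m/4\}.
$$

We have $|J(x)|\le m$ and $\int|J(x)|\,dx\ge3m/4-m/16$. So $D$ has volume at least $1/2$.

### C.3. Independent increments

Given $\mathcal F$, the unrevealed coefficients are independent standard normal variables. For $x\in D$, the variable $y_\infty(x)$ is therefore conditionally Gaussian with standard deviation $\gtrsim u\sqrt m$. Thus

$$
\mathcal E_p\ge\mathbb E\|y_\infty-\hat y\|_{L^1}\gtrsim u\sqrt m\qquad(1\le p\le\infty).
$$

This proves the first row and the last column.

Now let $r\le\gamma$. Call the cubes of the coarsest partition *cells*. Their number is $N=\min_{i\in J}M_i\ge B^{1/2}$, and each bump lies in one cell. At least $N/2$ cells meet $D$. In each such cell $v$, choose a point $x_v\in D$ as a function of $\mathcal I$. Given $\mathcal F$, the variables $y_\infty(x_v)$ are independent.

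For large $N$, a standard normal variable $\xi$ satisfies

$$
\mathbb P\big(|\xi-z|\ge\sqrt{\ln N}\big)\ge\mathbb P\big(|\xi|\ge\sqrt{\ln N}\big)\ge N^{-2/3}\qquad(z\in\mathbb R). \tag{14}
$$

So, with probability at least $1-(1-N^{-2/3})^{N/2}\to1$, the error at some $x_v$ is $\gtrsim u\sqrt{m\ln N}$. This proves the second row, and the third row when $r<\gamma$.

### C.4. Unknown dependence with $r=\gamma$

A *pattern* in a cell $v$ is an index set $\{(i,Q_i(x)):i\in J'\}$ with $x\in v$ and $J'\subset J$. The number $T$ of patterns in a cell satisfies

$$
T\le2^mM_0/N\le2^d(2a)^m\le2^dB^{1/10}.
$$

Hence $16T\le N^{1/4}$ for large $B$.

Given one pattern in each cell, modify (13) by making all coefficients in that pattern equal to a single standard normal variable. These variables and all remaining coefficients are independent. A pattern contains at most one index from each level. So the resulting model is jointly Gaussian, and every $\delta_i$ is still exactly $GP(0,\sigma^2\lambda^{2i}\Phi)$.

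It suffices to bound the mean squared error from below under a mixture of these models. Independently in each cell, choose the empty pattern with probability $15/16$, and a uniformly random pattern otherwise.

Call a cell *quiet* if its revealed coefficients are pairwise distinct. A cell with the empty pattern is almost surely quiet. By Markov's inequality, with probability at least $3/4$ at most $N/4$ cells have a nonempty pattern. So, with probability at least $3/4$, at least $N/4$ cells are quiet and meet $D$. This last event is determined by $\mathcal F$.

Condition on $\mathcal F$. By C.2, the cells, with their patterns and coefficients, remain independent. Consider a quiet cell $v$ that meets $D$. Patterns with two or more revealed indices have posterior probability zero. Under each of the other patterns, the revealed coefficients have the same standard normal law. Each of those patterns therefore has posterior probability at least its prior probability.

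In particular, the pattern

$$
\{(i,Q_i(x_v)):i\in J(x_v)\}
$$

has no revealed index, so its posterior probability is at least $1/(16T)\ge N^{-1/4}$. Under this pattern, $y_\infty(x_v)$ is conditionally Gaussian with standard deviation at least $\sum_{i\in J(x_v)}u_i\gtrsim um$.

By (14), each of these cells has an error $\gtrsim um\sqrt{\ln N}$ at $x_v$ with conditional probability at least $N^{-11/12}$. These events are conditionally independent, and $(1-N^{-11/12})^{N/4}\to0$. Hence

$$
\mathcal R_\infty^{\rm unk}(B)\gtrsim um\sqrt{\ln N}\asymp B^{-r}\ell^{r+3/2}.
$$

This completes the proof of Theorem 5. ∎

### C.5. Proof of Theorem 4

Each $\mathcal R_p(B)$ is nonincreasing in $B$. For fixed $s>0$ and $k\ge0$, the large solution of $B^{-s}(\ln B)^k=\epsilon$ is of order $\epsilon^{-1/s}L^{k/s}$. Applying this to each entry of Theorem 5 gives the table of Theorem 4. ∎
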